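# A rounding floor for black-box variance reduction in tau-leaping

Claude

*Autonomous unpublished manuscript*

**Keywords:** Stochastic simulation; Variance reduction; Tau-leaping; Antithetic sampling; Quasi-Monte Carlo; Lower bounds

## Abstract

We determine how much can be gained, at large volumes and small steps $\tau$, by correlating the uniform inputs of a tau-leaping code that samples by inversion. The network may be nonlinear, but its rates must be smooth and positive near the deterministic trajectory. Our error measure is the pathwise mean-square error of the sample mean, multiplied by the number of paths and by $\tau$. It is averaged over offsets in $[0,1]$ to the Poisson means and maximized over volumes in $[V_0,RV_0]$.

For large $R$, every coupling of the inputs of at most $R^{1/2-\varepsilon}$ paths, chosen without knowing the volume or the offsets, has error at least $(1/12-o(1))\sigma^2$. Here $\sigma^2$ is explicit and $o(1)$ vanishes with $\tau$. For large $V_0$, the antithetic pairs of Maginnis, West and Dullerud have error $(7/36+o(1))\sigma^2$, and a four-path design attains the floor. The best possible improvement on antithetic pairs in this regime is therefore a factor of $7/3$. The exponent $1/2$ is also sharp: at fixed $\tau$, for large $R$ and then large $V_0$, a design tailored to the network reaches error $O(\sqrt\tau)\sigma^2$ with $O(\sqrt R\log^3R)$ paths.

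## 1. Introduction

This paper asks how far one can reduce the variance of tau-leaping by manipulating only its random inputs. Maginnis, West and Dullerud [1] drive two copies of Gillespie's scheme [2] with the streams $U$ and $1-U$. Their experiments show a mean-square error (MSE) that stays nearly constant as the volume $V$ grows, whereas the error of independent sampling grows linearly. They prove that pairing does not increase the error for a class of affine networks. They close by pointing to other input couplings, such as the stratified ones of [3], which might perform differently.

We treat all such couplings at once, for networks whose rates are smooth and positive near the deterministic trajectory. The mechanism is visible in one draw. A Poisson variate with large mean $\lambda$, obtained by inversion from a standard normal $Z$, is approximately

$$\lambda+\sqrt\lambda\,Z+\tfrac16(Z^2-1)+\text{(rounding error)}.$$

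Antithetic pairing cancels the linear term and duplicates the quadratic one. The variance per path is then $2\cdot\frac1{18}+\frac1{12}=\frac7{36}$. Other couplings can remove the quadratic term. The question is whether they can also make the rounding errors cancel.

Theorem 6 shows that, for small steps, they cannot do so throughout a range of volumes $[V_0,RV_0]$ unless they use about $\sqrt R$ paths or more. The error is averaged over offsets of at most one to each Poisson mean. The bound covers stratification, Latin hypercubes, shifted lattices and scrambled nets, as well as couplings built with full knowledge of the network. Theorem 7 shows that the constant $1/12$ is attained, and Theorem 9 shows that the threshold $\sqrt R$ has the right exponent. For a fixed coupling, Proposition 10 removes the offsets under a non-resonance condition.

The closest earlier work is that of Beentjes and Baker [4]. They observed that randomized quasi-Monte Carlo tau-leaping falls back to the Monte Carlo rate, and they used a model quadrature problem to trace this to the discreteness of the state. Our theorem turns that diagnosis into a bound on every input coupling. We know of no earlier bound of this kind. Results for discontinuous integrands, such as [5], give upper bounds for particular point sets and a fixed integrand. Array-RQMC [6] lies outside our class, because it sorts the paths by their current states. The constructions for exact simulation in [7] concern a different simulator.

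Several ingredients are classical. The Poisson quantile expansion can be found in Giles [8]. Our rounding map is a form of Babai's nearest-plane rounding [9], and the offsets act as dither [10]. The lower bound adapts the positivity argument of Cassels and Montgomery [11,12] to sums with perturbed phases and some arbitrary terms. The four-path design is a blockwise variant of the scale-balanced antithetic variables of Durbin and Koopman [13].

Section 2 defines the model and the error, and Section 3 gives the four-path design. Section 4 proves the lower bound and the factor $7/3$. Section 5 examines the number of paths and the role of the offsets.

## 2. Motivation and definitions

### 2.1. Tau-leaping as a black box

Fix a horizon $T$, a point $x_0\in\mathbb R^D$ and jump vectors $\nu^1,\dots,\nu^I\in\mathbb Z^D$, not all zero. The rates $a^i(s,x)$ are nonnegative, measurable and of at most polynomial growth in $x\in\mathbb R^D$. For $\tau=T/K$ and real $V\ge1$, let $X_0=Vx_0$ and

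$$X_{t+1}=X_t+\sum_{i=1}^I S_t^i\nu^i,\qquad S_t^i=F^{-1}_{\lambda_t^i}(U_t^i),\qquad \lambda_t^i=V\tau\,a^i(t\tau,X_t/V)+\eta_t^i. \tag{1}$$

Here $F_\lambda$ is the Poisson distribution function. The offsets $\eta_t^i\in[0,1]$ are model parameters, shared by all paths. They perturb the rates by a relative amount $O(1/(V\tau))$, within the class of time-dependent rates used in [1]. The deterministic trajectory is $x_{t+1}=x_t+\tau\sum_i a^i(t\tau,x_t)\nu^i$.

**Standing assumption.** On a ball of fixed radius about $x_t$, each $a^i(t\tau,\cdot)$ is bounded below by a positive constant and bounded in $C^3$, uniformly in $t$ and $\tau$.

This holds for small $\tau$ whenever the rates are smooth and positive near the solution of the rate equation on $[0,T]$. We take $\tau$ small throughout. Constants $C$ depend only on $T$, the jump vectors and the bounds just assumed. Constants $C_\tau,c_\tau>0$ may depend on the network and on $\tau$. No constant depends on $V$ or on the coupling.

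Order the $n=KI$ pairs $j=(t,i)$ lexicographically, and write $t(j)=t$ and $\nu_j=\nu^i$. An *$M$-path design* is any joint law of $U^{(1)},\dots,U^{(M)}$ under which each $U^{(r)}$ is uniform on $(0,1)^n$. Equivalently, it is a coupling of standard normal vectors $Z^{(r)}=\Phi^{-1}(U^{(r)})$. A design may depend on the network, on $\tau$ and on the range of volumes considered. It may not depend on $V$ or $\eta$.

### 2.2. Error quantification

Let $\Psi^M$ be the mean of the $M$ resulting paths. As in [1], put $\mathrm{MSE}(\Psi^M)=\sum_{t=0}^K\mathbb E|\Psi_t^M-\mathbb EX_t|^2$, computed at fixed $V$ and $\eta$. We study

$$\mathcal E(V)=\tau M\int_{[0,1]^n}\mathrm{MSE}(\Psi^M)\,d\eta .$$

Independent replication of a design leaves $\mathcal E$ unchanged, so $\mathcal E$ compares designs at equal numbers of paths. Below, $\operatorname{Var}$ of a vector is the trace of its covariance, $\|\cdot\|$ is the $L^2$ norm, and a bar denotes the average over the $M$ paths.

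Define

$$f_j(s)=\tau a^i\Big(t\tau,\;x_0+\sum_{t(l)<t}s_l\nu_l\Big),\qquad (Bs)_t=\sqrt\tau\sum_{t(l)<t}s_l\nu_l .$$

Then $\lambda_j=Vf_j(S/V)+\eta_j$ and $\tau\,\mathrm{MSE}(\Psi^M)=\operatorname{Var}(B\bar S)$. The vector with entries $b_j=\tau a^i(t\tau,x_t)$ satisfies $b=f(b)$. Put

$$A=Df(b),\qquad H=(\mathrm{Id}-A)^{-1},\qquad c_j=BHe_j,\qquad \sigma^2=\sum_{j=1}^n|c_j|^2 .$$

The matrix $A$ is strictly lower triangular. The vector $c_j$ is the linearized response of the path to one extra event at $j$.

Explicitly, let $J_t=\sum_i\nu^i\nabla a^i(t\tau,x_t)^\top$ and $P_{t,u}=(\mathrm{Id}+\tau J_{t-1})\cdots(\mathrm{Id}+\tau J_u)$. Then $(c_j)_t=\sqrt\tau P_{t,t(j)+1}\nu_j$ for $t>t(j)$, and $(c_j)_t=0$ otherwise. The matrices $P_{t,u}$ and their inverses are uniformly bounded. Hence

$$b_j\asymp\tau,\qquad |c_j|\le C,\qquad |(AH)_{lj}|\le C\tau,\qquad \sigma^2\asymp1/\tau. \tag{2}$$

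If $j$ and $l$ belong to the same channel, then also

$$|c_j-c_l|^2\le C\tau|t(j)-t(l)|. \tag{3}$$

## 3. Constructing four-path ensembles

The design of [1] is $(Z,-Z)$, and we write $\mathcal E^{\rm anti}$ for its error. The following design links two such pairs so that their quadratic terms nearly cancel. It uses no information about the rates or the volume.

**Algorithm A** (for $K\ge4$).

1. For each channel, split the $K$ steps into consecutive blocks of lengths between $\lfloor\sqrt K\rfloor$ and $2\lfloor\sqrt K\rfloor$.
2. Draw independent standard normal vectors $Z,Z'\in\mathbb R^n$.
3. On each block $\mathsf b$, of length $k$, multiply $Z'_{\mathsf b}$ by a positive scalar so that $F_{\chi_k^2}(|Z'_{\mathsf b}|^2)=1-F_{\chi_k^2}(|Z_{\mathsf b}|^2)$.
4. Run (1) with the inputs $\Phi(Z)$, $\Phi(-Z)$, $\Phi(Z')$ and $\Phi(-Z')$.

Each rescaled block has a $\chi_k$ radius and an independent uniform direction, and different blocks are independent. Thus $Z'$ is still standard normal, and all four paths have the correct law.

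## 4. Analytical results for black-box designs

### 4.1. Separating the rounding error

We first need a uniform version of the quantile expansion. Let $g_\lambda(z)=\lambda+\sqrt\lambda z+(z^2-1)/6$.

**Lemma 1.** *For large $\lambda$ and $|z|\le2\log\lambda$,*

$$|F_\lambda^{-1}(\Phi(z))-g_\lambda(z)|\le\tfrac12+C\lambda^{-1/2}\log^6\lambda .$$

**Proof.** Put $\ell=\log\lambda$ and $\varphi=\Phi'$. Let $z_k=g_\lambda^{-1}(k+\frac12)$ on the increasing branch of $g_\lambda$. For $u=(k-\lambda)/\sqrt\lambda$ with $|u|\le4\ell$, Stirling's formula gives the Poisson mass at $k$ as

$$\lambda^{-1/2}\varphi(u)\Big(1+\frac{u^3-3u}{6\sqrt\lambda}+O(\ell^6/\lambda)\Big).$$

The same expansion holds for $\Phi(z_k)-\Phi(z_{k-1})$. This follows by applying the midpoint rule to the density $(\varphi/g_\lambda')\circ g_\lambda^{-1}$ and using $g_\lambda^{-1}(k)=u-(u^2-1)/(6\sqrt\lambda)+O(\ell^3/\lambda)$.

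Outside this range, both the Poisson and the normal tails have mass at most $e^{-7\ell^2}$. For $|z_k|\le3\ell$, summing over the nearer tail therefore gives

$$|F_\lambda(k)-\Phi(z_k)|\le C\ell^6\varphi(z_k)/\lambda.$$

Hence $\Phi^{-1}(F_\lambda(k))=z_k+O(\ell^6/\lambda)$. The integer $k=F_\lambda^{-1}(\Phi(z))$ is characterized by $\Phi^{-1}(F_\lambda(k-1))<z\le\Phi^{-1}(F_\lambda(k))$. By monotonicity, $k-1$ and $k$ lie in the range just treated. Applying $g_\lambda$ proves the claim. □

The smooth part of the event counts is described by

$$L=H\operatorname{diag}(\sqrt{b_j}),\qquad W=LZ,\qquad Q=Hq,\qquad Y=Vb+\sqrt V\,W+Q+H\eta,$$

where

$$q_j=\frac{Z_j^2-1}{6}+\frac{Z_j(AW)_j}{2\sqrt{b_j}}+\frac12D^2f_j(b)[W,W]. \tag{4}$$

The matrix $L$ is invertible, and each entry of $Q$ is a constant plus a quadratic form in $Z$.

To describe the rounding, let $\psi(x)=\lfloor x+\frac12\rfloor-x$. For $y\in\mathbb R^n$, define recursively

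$$\rho_j(y)=\psi\big(y_j+(AH\rho(y))_j\big),\qquad G(y)=BH\rho(y)=\sum_jc_j\rho_j(y).$$

These functions are $\mathbb Z^n$-periodic, and $y+H\rho(y)\in\mathbb Z^n$ because $H=\mathrm{Id}+AH$. If $y$ is uniform on the torus, successive conditioning shows that $\rho(y)$ is uniform on $(-\frac12,\frac12]^n$. The Fourier coefficients of $G$ therefore satisfy

$$\hat G(0)=0,\qquad \sum_{m\in\mathbb Z^n}|\hat G(m)|^2=\sigma^2/12. \tag{5}$$

**Lemma 2.** *If $Z$ is standard normal and $\eta$ is uniform and independent of $Z$, then for $V\ge1$,*

$$\mathbb E|S-Y-H\rho(Y)|^2\le C_\tau V^{-1/2}\log^6(2V).$$

**Proof.** Implied constants may depend on $\tau$. By polynomial growth and induction on $j$, all moments of $S/V$ are bounded uniformly in $V$ and $\eta$. The same holds for $Y/V$. We may therefore assume that $V$ is large. By Cauchy–Schwarz we may also discard the event $\max_j|Z_j|>\ell:=\log V$, whose probability is at most $2ne^{-\ell^2/2}$.

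Put $\Delta=S-Vb-\sqrt VW$, and suppose inductively that $\Delta_l=O(\ell^2)$ for $l<j$. Taylor's theorem gives

$$\lambda_j=Vb_j+\sqrt V(AW)_j+(A\Delta)_j+\tfrac12D^2f_j(b)[W,W]+\eta_j+O(\ell^3/\sqrt V),$$

$$\sqrt{\lambda_j}=\sqrt{Vb_j}+\frac{(AW)_j}{2\sqrt{b_j}}+O(\ell^2/\sqrt V).$$

Since $W_j=(AW)_j+\sqrt{b_j}Z_j$, Lemma 1 yields

$$|\Delta_j-(A\Delta)_j-q_j-\eta_j|\le\tfrac12+\delta,\qquad \delta=C_\tau\ell^6/\sqrt V.$$

This closes the induction and shows that $|(\mathrm{Id}-A)(S-Y)|_\infty\le\frac12+\delta$.

The vector $d=S-Y-H\rho(Y)$ is thus bounded, and it has integer entries. If $|\rho(Y)|_\infty<\frac12-\delta$, then $|(\mathrm{Id}-A)d|_\infty<1$. In that case $d$ cannot have a first nonzero entry, so $d=0$. Because $H$ is unit lower triangular, $Y$ is uniform modulo $\mathbb Z^n$ given $Z$. The remaining case therefore has probability at most $2n\delta$. □

Write $\mathbf e(x)=\exp(2\pi\mathrm ix)$ and $\Theta^{(r)}=\sqrt VW^{(r)}+Q^{(r)}$. With $y$ uniform on the torus and independent of the design, set

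$$\mathcal S(V)=M\operatorname{Var}(B\bar\Theta),$$

$$\mathcal R(V)=\frac1M\mathbb E\Big|\sum_rG(y+\Theta^{(r)})\Big|^2=\frac1M\sum_{m\ne0}|\hat G(m)|^2\,\mathbb E\Big|\sum_r\mathbf e(m\cdot\Theta^{(r)})\Big|^2. \tag{6}$$

**Proposition 3.** *For every design and every $V\ge1$,*

$$\Big|\sqrt{\mathcal E(V)}-\sqrt{\mathcal S(V)+\mathcal R(V)}\Big|\le C_\tau\sqrt M\,V^{-1/4}\log^3(2V).$$

**Proof.** Take $\eta$ uniform, so that $y=Vb+H\eta$ is uniform on the torus. Then $\sqrt{\mathcal E/M}=\|B\bar S-\mathbb E[B\bar S\mid\eta]\|$. Centering is an $L^2$ contraction. By Lemma 2 we may therefore replace the variable inside the norm, within the stated error, by

$$B(\bar\Theta-\mathbb E\bar\Theta)+\frac1M\sum_rG(y+\Theta^{(r)})-\mathbb E[G(Y)\mid\eta].$$

The second term has mean zero given the design, so it is orthogonal to the first. The squared norms of these two terms are $\mathcal S/M$ and $\mathcal R/M$.

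For a symmetric matrix $\Sigma$, diagonalization gives

$$|\mathbb E\exp(\mathrm i(v\cdot Z+Z^\top\Sigma Z))|\le\exp\big(-|v|^2/(2+8\|\Sigma\|_{\rm op}^2)\big).$$

For the phase $2\pi m\cdot(\sqrt VW+Q)$ we have $|v|^2\ge c_\tau V|m|^2$ and $\|\Sigma\|_{\rm op}\le C_\tau|m|$. Thus

$$\sup_{m\ne0}\big|\mathbb E\,\mathbf e\big(m\cdot(\sqrt VW+Q)\big)\big|\le e^{-c_\tau V}. \tag{7}$$

By Parseval's identity, the third term has norm at most $\sigma e^{-c_\tau V}$. □

For small steps, the interaction between different draws is weak.

**Lemma 4.** *Let $G_0(y)=\sum_jc_j\psi(y_j)$. Then*

- *(a)* $\|G-G_0\|^2\le C\sqrt\tau\,\sigma^2$ *on the torus;*
- *(b)* $\big\|B(Q-\mathbb EQ)-\frac16\sum_jc_j(Z_j^2-1)\big\|\le C$;
- *(c)* $\mathbb EW_j^2\le Cb_j$ *and* $\big\|Q_j-\frac16(W_j^2/b_j-1)\big\|\le C\sqrt\tau$.

**Proof.** (a) The shift $d_j=(AH\rho)_j$ depends only on $y_1,\dots,y_{j-1}$. Hence the differences $\psi(y_j+d_j)-\psi(y_j)$ are orthogonal. Moreover,

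$$\int_0^1|\psi(x+d)-\psi(x)|^2dx=\{d\}(1-\{d\})\le|d|,$$

and $\mathbb Ed_j^2\le Cn\tau^2\le C\tau$ by (2). Summing with the weights $|c_j|^2$ gives (a).

(b) The centered Gaussian variable $(AW)_j$ has variance $O(\tau^2)$, and the Gaussian vector $\sum_{t(l)<t}W_l\nu_l$ has bounded variance. The middle terms in (4) are therefore martingale differences of norm $O(\sqrt\tau)$, and the last terms have norm $O(\tau)$. Any sum of these terms with bounded coefficients has norm $O(\sqrt{n\tau}+n\tau)=O(1)$. Since $BQ=\sum_jc_jq_j$, this proves (b).

(c) We have $Q_j=q_j+(AHq)_j$. By (2) and the preceding estimates, $\|(AHq)_j\|\le C\tau(\sqrt n+1)$. Thus $\|Q_j-\frac16(Z_j^2-1)\|\le C\sqrt\tau$. Finally, $W_j/\sqrt{b_j}-Z_j$ has $L^4$ norm $O(\sqrt\tau)$. □

### 4.2. The lower bound

By (6), cancelling the rounding errors requires certain exponential sums to be small throughout the range of $\sqrt V$. Their phases depend on the design, and we control only most of them. The next lemma allows for this.

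Let $0<\beta<1$ and $\Omega>0$. Put $\alpha=(1-\beta)\pi/4$ and $\gamma=\sin\alpha$, and define the probability measure

$$d\mu(\omega)=\frac{\omega^{\beta-1}e^{-\omega/\Omega}}{\Gamma(\beta)\Omega^\beta}\,d\omega,\qquad\omega>0.$$

**Lemma 5.** *Let $w_1,\dots,w_M$ be real, let $|u_1|=\dots=|u_M|=1$, and let $d>0$. Call $M_b$ of the indices bad and the others good. Suppose that $|\arg(u_r\bar u_s)|\le\alpha$ whenever $r,s$ are good and $|w_r-w_s|\le d$. Then, for $0<\theta<\frac12$,*

$$\int\Big|\sum_ru_re^{\mathrm i\omega w_r}\Big|^2d\mu\ge(1-2\theta)\Big(M-\frac{3M_b}{\theta\gamma}\Big)-\frac{3M^2}{(\Omega d)^\beta}.$$

**Proof.** The characteristic function of $\mu$ is $\kappa(x)=(1-\mathrm i\Omega x)^{-\beta}$. Its modulus decreases with $|x|$, and $|\arg\kappa|\le\beta\pi/2$. Put $k_{rs}=\operatorname{Re}(u_r\bar u_s\kappa(w_r-w_s))$, and call $r,s$ *near* if $|w_r-w_s|\le d$. Pairs that are not near have $|k_{rs}|\le(\Omega d)^{-\beta}$. Since $\alpha+\beta\pi/2=\pi/2-\alpha$, near good pairs satisfy

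$$k_{rs}\ge\gamma|\kappa(w_r-w_s)|. \tag{8}$$

Let $\mathcal A$ consist of the good $r$ such that every closed interval centered at $w_r$ contains at most $\theta\gamma$ times as many bad points as good points. Choose a violating interval for each other good index. Some subfamily of these intervals has the same union and covers no point more than twice. At most $2M_b/(\theta\gamma)$ good indices are therefore excluded, and

$$|\mathcal A|\ge M-3M_b/(\theta\gamma).$$

The function $|\kappa(x)|\mathbf 1_{|x|\le d}$ is a positive mixture of indicators of closed centered intervals. Together with (8), this gives, for $r\in\mathcal A$,

$$\sum_{s\text{ bad, near }r}|k_{rs}|\le\theta\sum_{s\text{ good, near }r}k_{rs}.$$

Let $\Pi$ be the sum of $k_{rs}$ over $r\in\mathcal A$ and good $s$ near $r$. Its terms are nonnegative and $k_{rr}=1$, so $\Pi\ge|\mathcal A|$. Let $p(\omega)$ be the full exponential sum and $p_0(\omega)$ the sum over $\mathcal A$. Then

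$$\operatorname{Re}\int p\bar p_0\,d\mu\ge(1-\theta)\Pi-\frac{M^2}{(\Omega d)^\beta},\qquad \int|p_0|^2d\mu\le\Pi+\frac{M^2}{(\Omega d)^\beta}.$$

The claim follows from $|p|^2\ge2\operatorname{Re}(p\bar p_0)-|p_0|^2$. □

**Theorem 6.** *Under the standing assumption, for each $\varepsilon\in(0,\frac12)$ there is $\tau_0>0$ with the following property. If $\tau\le\tau_0$, then for every $M$, every $M$-path design and all $V_0,R\ge1$,*

$$\sup_{V_0\le V\le RV_0}\mathcal E(V)\ \ge\ (1-\varepsilon)\frac{\sigma^2}{12}-C_{\tau,\varepsilon}\,\frac{M}{R^{1/2-\varepsilon}}.$$

**Proof.** Take $\theta=\varepsilon/5$, $\beta=1-\varepsilon$ and $\Omega=\sqrt{V_0}\,R^{(1-\varepsilon)/2}$. We average over $V=\omega^2$ with $\omega\sim\mu$.

*Choice of frequencies.* The Fourier coefficients of $G_0$ lie on the coordinate axes, with $|\hat G_0(he_j)|=|c_j|/(2\pi|h|)$. By Lemma 4(a), there is $h_0=h_0(\theta)$ such that, for all sufficiently small $\tau$,

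$$\sum_j\sum_{1\le|h|\le h_0}|\hat G(he_j)|^2\ge(1-\theta)\sigma^2/12. \tag{9}$$

*One frequency.* Fix such a pair $(j,h)$, and put $w_r=2\pi hW_j^{(r)}$ and $u_r=\mathbf e(hQ_j^{(r)})$. Call $r$ good if

$$|W_j^{(r)}|\le\Lambda\sqrt{b_j}\quad\text{and}\quad\Big|Q_j^{(r)}-\tfrac16\big((W_j^{(r)})^2/b_j-1\big)\Big|\le\frac{\alpha}{6\pi h_0}.$$

By Lemma 4(c), each index is bad with probability at most $C\Lambda^{-2}+C\tau h_0^2/\alpha^2$. Choose $\Lambda$, and then $\tau_0$, so that this is at most $\theta^2\gamma/3$. This step uses only the marginal law of each path.

Put $d=\alpha\sqrt{b_j}/\Lambda$. Good indices with $|w_r-w_s|\le d$ satisfy

$$2\pi|h|\,|Q_j^{(r)}-Q_j^{(s)}|\le\frac{2\alpha}3+\frac{d\Lambda}{3\sqrt{b_j}}=\alpha .$$

Apply Lemma 5 to each realization of the design and take expectations:

$$\frac1M\int\mathbb E\Big|\sum_r\mathbf e\big(h(\omega W_j^{(r)}+Q_j^{(r)})\big)\Big|^2d\mu\ge1-3\theta-C_{\tau,\varepsilon}M\Omega^{-\beta}.$$

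All terms in (6) are nonnegative. Hence (9) gives

$$\int\mathcal R(\omega^2)\,d\mu\ge(1-4\theta)\sigma^2/12-C_{\tau,\varepsilon}M\Omega^{-\beta}. \tag{10}$$

*Restriction to the range.* Let $\mathcal I=[\sqrt{V_0},\sqrt{RV_0}]$. Since $(1-\varepsilon)^2/2\ge\frac12-\varepsilon$, we have $\Omega^{-\beta}\le R^{-1/2+\varepsilon}$ and

$$\mu(\mathcal I^c)\le C R^{-(1-\varepsilon)^2/2}+\exp(-R^{\varepsilon/2})\le C_\varepsilon R^{-1/2+\varepsilon}.$$

Also $\mathcal R\le M\sigma^2/12$. Restricting (10) to $\mathcal I$ therefore costs at most $C_{\tau,\varepsilon}MR^{-1/2+\varepsilon}$.

On $\mathcal I$, Proposition 3 gives

$$\mathcal E(\omega^2)\ge(1-\theta)\mathcal R(\omega^2)-C_\tau\theta^{-1}M\omega^{-1}\log^6(2\omega^2).$$

The last term has integral at most $C_{\tau,\varepsilon}M\Omega^{-\beta}$ over $\mathcal I$, because $\int_1^\infty\omega^{\beta-2}\log^6(2\omega^2)\,d\omega$ is finite. We conclude that

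$$\int_{\mathcal I}\mathcal E(\omega^2)\,d\mu\ge(1-5\theta)\sigma^2/12-C_{\tau,\varepsilon}MR^{-1/2+\varepsilon}.$$

Since $\mu(\mathcal I)\le1$, the theorem follows. □

### 4.3. The factor 7/3

**Theorem 7.** *Under the standing assumption, the errors of the antithetic pair and of Algorithm A converge as $V\to\infty$ at fixed $\tau$. As $\tau\to0$, their limits satisfy*

$$\mathcal E^{\rm anti}(\infty)=\Big(\frac7{36}+o(1)\Big)\sigma^2,\qquad \mathcal E^{\rm A}(\infty)=\Big(\frac1{12}+o(1)\Big)\sigma^2 .$$

**Proof.** In both designs, $v\cdot(Z^{(r)}-Z^{(s)})$ has a density whenever $r\ne s$ and $v\ne0$. This is clear for an antithetic pair. For $\pm Z$ and $\pm Z'$, condition on $Z$. The blocks of $Z'$ are then independent and uniform on spheres in dimension at least two.

By the Riemann–Lebesgue lemma, $\mathbb E\,\mathbf e(m\cdot(\Theta^{(r)}-\Theta^{(s)}))\to0$ for $r\ne s$ and $m\ne0$. Dominated convergence in (6), together with (5), gives $\mathcal R(V)\to\sigma^2/12$. Both designs have $\bar W=0$, so $\mathcal S$ does not depend on $V$. By Proposition 3 the limits exist and equal $\sigma^2/12+\mathcal S$.

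For the pair, $\mathcal S=2\operatorname{Var}(BQ)$, because $Q$ is even. Lemma 4(b) gives $\mathcal S=\sigma^2/9+O(\sigma)$. Since $\sigma\to\infty$, the first formula follows.

For Algorithm A, Lemma 4(b) gives

$$\sqrt{\mathcal S}\le\frac16\Big\|\sum_jc_j(Z_j^2+Z_j'^2-2)\Big\|+C.$$

The blocks contribute independent centered terms. On a block of length $k$, replace all the $c_j$ by one of them. By (3), the resulting error has squared norm $O(k^2\tau)$. The block therefore contributes at most $C(v_k+k^2\tau)$ to the squared norm, where

$$v_k=\int_0^1\big(F^{-1}_{\chi_k^2}(u)+F^{-1}_{\chi_k^2}(1-u)-2k\big)^2du .$$

The standardized $\chi_k^2$ law converges to the normal law and has the same second moment. Its quantile function thus converges to $\Phi^{-1}$ in $L^2(0,1)$, so $v_k=o(k)$. Since $k\asymp\sqrt K$, summing over the blocks gives $\mathcal S=o(K)=o(\sigma^2)$. □

**Corollary 8.** *Under the standing assumption, fix $\varepsilon\in(0,\frac37)$. Take $\tau$ sufficiently small, and then $V_0$ and $R$ sufficiently large. Every design with $M\le R^{1/2-\varepsilon}$ satisfies*

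$$\mathcal E(V)>(\tfrac37-\varepsilon)\,\mathcal E^{\rm anti}(V)\quad\text{for some }V\in[V_0,RV_0].$$

*Algorithm A satisfies $\mathcal E^{\rm A}(V)<(\frac37+\varepsilon)\mathcal E^{\rm anti}(V)$ for all $V\ge V_0$.*

**Proof.** Combine Theorem 7 with Theorem 6, applied with $\varepsilon/2$. □

The first inequality compares averages over $\eta$, so it also holds for at least one model (1). The required step size does not depend on $M$. In particular, the bound applies to every fixed design, however many paths it uses.

## 5. Parameter variations

### 5.1. Increasing the number of paths

Slightly more than $\sqrt R$ paths are enough to go below the floor. The construction places the paths in tight clusters and stratifies the rounding errors within each cluster.

**Theorem 9.** *Under the standing assumption, fix a small $\tau$. For every sufficiently large $R$ there is $M\le C_\tau\sqrt R\log^3R$ such that, for every sufficiently large $V_0$, some $M$-path design satisfies*

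$$\sup_{V_0\le V\le RV_0}\mathcal E(V)\le C\sqrt\tau\,\sigma^2 .$$

*The design depends on the network, $\tau$, $V_0$ and $R$. The constant $C$ does not depend on $\tau$.*

We use two published facts.

- A law with nonincreasing density on $[0,x]$ and mean at least $x/k$ is the common marginal of $k$ variables with constant sum [14].
- For $N\ge2$ and square-integrable $f$, the mean of $f$ over an $N$-point Latin hypercube has variance at most $\operatorname{Var}(f)/(N-1)$ [15].

**Proof.** Put $N=\lceil\sqrt R\log^2R\rceil$ and $k=\lceil16\log N\rceil$.

*Centers.* For large $k$, the $\chi_1^2$ law conditioned on $[0,k/2]$ has mean at least $1/2$, so the first fact applies to it. With probability $\mathbb P(\chi_1^2\le k/2)$, use the resulting constant-sum vector. Otherwise set all $k$ entries equal to one draw from the tail. This produces $k$ variables with law $\chi_1^2$ whose mean has variance at most $Ce^{-k/8}\le CN^{-2}$.

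Take an independent such vector $(\chi_{j,1},\dots,\chi_{j,k})$ for each coordinate $j$, and independent uniform signs $s_j$. Let $(h_{aj})$ be a Sylvester–Hadamard matrix of order $n'\in[n,2n)$. Define $n'k$ centers by

$$\zeta_j^{(a,l)}=s_jh_{aj}\sqrt{\chi_{j,l}},\qquad a\le n',\quad l\le k.$$

Each center is standard normal. Averaging over $a$ removes all products of two different coordinates. The mean of $BQ$ over the centers thus has variance at most $C_\tau N^{-2}$.

*Clusters.* Let $\delta=\sqrt{(\log N)/V_0}$. For each center $\zeta$, draw an independent Latin hypercube $\xi^1,\dots,\xi^N$ with standard normal marginals. Use the inputs

$$\pm\Big[(\mathrm{Id}-\delta^2L^{-1}L^{-\top})^{1/2}\zeta+\delta L^{-1}\xi^r\Big],\qquad r\le N.$$

For large $V_0$ these are well defined and standard normal. There are $M=2n'kN\le C_\tau\sqrt R\log^3R$ of them, and $\bar W=0$.

Below, $o(1)$ refers to $V_0\to\infty$, uniformly for $V\in[V_0,RV_0]$. The value of $Q$ at each input converges in $L^2$ to its value at the center. Therefore $\mathcal S\le C_\tau MN^{-2}+o(1)$. Translation is continuous in $L^2$ of the torus, so the same replacement changes $\mathcal R$ by $o(1)$.

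*Rounding errors.* Make this replacement, and condition on $y$ and the centers. The inputs with a plus sign contribute to (6) a sum of $n'k$ independent terms of the form

$$\sum_{r=1}^NG(y'+s\xi^r),\qquad s=\delta\sqrt V\in\big[\sqrt{\log N},\sqrt{R\log N}\big],$$

where $y'$ depends on the cluster. So do the inputs with a minus sign, since $-\xi$ is also a Latin hypercube.

The density of $s\xi^r$ modulo $\mathbb Z^n$ differs from $1$ by at most $C_\tau e^{-2\pi^2s^2}\le C_\tau N^{-2}$. Each cluster sum thus has mean at most $C_\tau/N$ in norm. For large $N$ the density is at most $2$. The second fact and Lemma 4(a) then bound the variance of the part due to $G-G_0$ by $CN\sqrt\tau\sigma^2$.

The part due to $G_0$ is a sum over independent coordinates, each sampled once in each of $N$ strata. The variance of $\psi(y_j'+s\xi_j)$ in a stratum is at most its oscillation there, which is at most $1$. All but two strata lie in $|\xi_j|\le\sqrt{2\log N}$. On that interval the function has total variation $O(1+s\sqrt{\log N})$. This part therefore has variance at most $C\sigma^2\sqrt R\log N$.

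Summing over the clusters, and combining the two signs by the triangle inequality, gives

$$\mathcal S+\mathcal R\le C\sigma^2\Big(\sqrt\tau+\frac{\sqrt R\log N}{N}\Big)+\frac{C_\tau k}{N}+o(1).$$

Choose $R$ large, then $V_0$ large, and apply Proposition 3. □

### 5.2. Removing the offsets

Some protection against exact symmetries is necessary. Suppose that two channels have opposite jumps and the same constant rate, and that there are no other channels. Exchanging their inputs then gives a pair with zero variance at $\eta=0$.

In the absence of resonances, varying the volume has the same effect as varying the offsets. Let $\mathcal E_0(V)$ denote $\tau M\,\mathrm{MSE}(\Psi^M)$ at $\eta=0$.

**Proposition 10.** *Under the standing assumption, fix $\tau$ and a design, and suppose that $b_1,\dots,b_n$ are linearly independent over $\mathbb Q$. Then either $\mathcal E_0(V)$ and $\mathcal E(V)$ both tend to infinity, or both are bounded and*

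$$\lim_{\Delta\to\infty}\limsup_{V\to\infty}\Big|\frac1\Delta\int_V^{V+\Delta}\mathcal E_0(v)\,dv-\mathcal E(V)\Big|=0 .$$

**Proof.** By (7), $Y$ converges in law to the uniform distribution on the torus, also when $\eta=0$. The function $\rho$ is bounded and almost everywhere continuous. Hence $\mathbb EG(Y)\to0$, and the proof of Lemma 2 gives a bound $o(1)$ at $\eta=0$. Consequently $\sqrt{\mathcal E_0(V)}=\sqrt{\phi(V,Vb)}+o(1)$, where

$$\phi(V,y)=M\,\mathbb E\Big|B(\bar\Theta-\mathbb E\bar\Theta)+\frac1M\sum_rG(y+\Theta^{(r)})\Big|^2 .$$

The mean of $\phi(V,\cdot)$ over the torus is $\mathcal S+\mathcal R$. If $B\bar W$ is not almost surely zero, both errors grow linearly in $V$. Otherwise both are bounded.

In the bounded case, replace $G$ by a finite partial sum $G'$ of its Fourier series. As $V\to\infty$, this changes $\sqrt{\phi(V,Vb)}$ and $\sqrt{\mathcal S+\mathcal R}$ by at most $\sqrt M\|G-G'\|+o(1)$. It therefore suffices to treat $G'$.

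Now $\phi(v,\cdot)$ is a trigonometric polynomial with a fixed set of frequencies. Its coefficients are bounded and vary by $o(1)$ over $v\in[V,V+\Delta]$. Since $m\cdot b\ne0$ for $m\ne0$, each nonconstant term of $\phi(v,vb)$ has average $O(1/\Delta)+o(1)$. Only the constant term remains. □

Under this condition and for small $\tau$, Corollary 8 implies that every fixed design has $\mathcal E_0(V)\ge(\frac37-\varepsilon)\mathcal E_0^{\rm anti}(V)$ at arbitrarily large volumes. The condition holds for almost every choice of step-dependent rate constants, because $b_j$ is proportional to its own constant once the earlier ones are fixed. It fails if a channel has a constant rate, as in the gene expression example of [1]. For such networks our bound is the one with offsets.

## 6. Conclusions

For smooth positive rates, large volumes and small steps, the offset-averaged error of antithetic tau-leaping has two parts. Four sevenths comes from the quadratic term of the Poisson quantile, and four suitably coupled paths remove it. Three sevenths comes from rounding. No input coupling with at most $R^{1/2-\varepsilon}$ paths reduces that part by a fixed proportion throughout a large range $[V_0,RV_0]$, and the exponent $1/2$ cannot be raised. Within the simulator (1), an equally weighted estimator can therefore guarantee a gain beyond $7/3$ only by using at least $R^{1/2-o(1)}$ paths or by using further information, such as the actual volume or the simulated states.
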